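\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{fact}{Fact}
\def\Inf{{\it Inf}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Berry--Esseen Theorem for Influence Coverage\\ in Triggering Models on Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A probabilistic guarantee on the size of a cascade depends on the distribution of that size. We give a normal approximation for this distribution on every directed network and in every triggering model, including independent cascade and linear threshold. Fix a seed set in a network with $n$ nodes, and let $\sigma$ be the standard deviation of its coverage. Suppose that, with probability at least $1-n^{-14}$, no single extra seed would add more than $b\ge1$ nodes to the realized cascade. We prove that the coverage is within Kolmogorov distance $O(b\log^{7/2}n/\sigma)$ of the Gaussian with the same mean and variance. The bound is tight up to the logarithmic factor, and it involves neither the degrees nor the duration of the cascade. We also obtain variance and tail bounds in terms of $b$. We apply these results to seed minimization with probabilistic coverage guarantee, for a constant success probability and a coverage threshold that leaves out a constant fraction of the targets. Started from a seed set as above, the greedy algorithm meets both thresholds after adding at most $(\ln n+O(1))\,\mathrm{OPT}+O(b\log^{7/2}n)$ seeds. The additive error is polylogarithmic for a class of subcritical networks and for a class of independent cascade expanders with unrestricted degrees.
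\end{abstract}

\section{Introduction}

A campaign in a social network often succeeds only if it reaches a certain number of users. Its planner then needs the probability of reaching that number, which the expected cascade size does not determine. Zhang, Chen, Sun, Wang and Zhang~\cite{ZCSWZ} formalized this task as \emph{seed minimization with probabilistic coverage guarantee} (SM-PCG): find a smallest seed set that activates at least $\eta$ target nodes with probability at least $P$. They showed that the associated quantile function is not submodular. They also proved a guarantee for the greedy algorithm whose additive error is governed by standard deviations of the coverage.

Their analysis leads to a basic question: what does the distribution of the coverage look like? In a one-way bipartite graph the targets are activated independently, so the classical theory of independent sums applies. Zhang et al.\ used this to obtain an additive error of $O(\sqrt n)$. For deeper cascades they observed concentration in experiments, and asked for a proof on large classes of graphs. The obstacle is that activations are then dependent, and the pattern of dependence is itself random.

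In this paper we show that the three classical theorems on independent sums extend, with logarithmic losses, to all triggering models on all directed graphs. The role of the largest summand is played by the \emph{hindsight gain} $b$ of the seed set. It bounds, with probability $1-n^{-14}$, the number of targets that one more seed could add after the whole realization is known. Let $\mu$ and $\sigma^2$ be the mean and variance of the coverage $\Inf(S)$, and let $\Phi$ be the standard normal distribution function. Our main result is the Berry--Esseen bound
\begin{equation}\label{eq:intro}
\sup_\eta\left|\Pr(\Inf(S)\ge\eta)-\Phi\Big(\frac{\mu-\eta}{\sigma}\Big)\right|
=O\Big(\frac{b\log^{7/2}n}{\sigma}\Big).
\end{equation}
We also prove a variance bound and a Bernstein-type tail bound.

Thus a cascade can be far from Gaussian only if, with probability above $n^{-14}$, a single extra seed would gain $\Omega(\sigma/\log^{7/2}n)$ targets. This does happen, for instance when the seeds have a noticeable chance of failing to start a large outbreak, and then \eqref{eq:intro} says nothing. The order $b/\sigma$ cannot be improved, and $b$ cannot be replaced by the largest expected marginal gain.

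Bounded sensitivity alone does not imply normality. The function $\max\{0,\sum_i\epsilon_i\}$ of $n$ random signs has bounded differences and standard deviation of order $\sqrt n$, yet it has an atom of mass at least $1/2$. Our proof uses the fact that each inactive target is certified by a backward search, and that these searches overlap at most $b$ times at any node with a random triggering set. From this we show that the \emph{variance} of the coverage changes slowly when the model is perturbed. One term in its derivative has no definite sign, and we control it by passing to a second representation of the cascade, with random thresholds. We then let the model drift randomly towards a single realization, and compare it with a Gaussian along the way.

To summarize, our contributions are: (a) variance, tail and Berry--Esseen bounds in terms of $b$, for every triggering model on every directed graph (Theorem~\ref{thm:main}); (b) for constant $P$, a proof that the quantile function has the same increments as the expected coverage, up to a factor $1\pm o(1)$ and an error $O(b\log^{7/2}n)$ (Theorem~\ref{thm:quantile}); (c) a greedy guarantee for SM-PCG with this additive error, when in addition $\eta$ leaves out a constant fraction of the targets (Theorem~\ref{thm:greedy}); and (d) the bound $b=O(\log n)$ for certain subcritical and expanding networks (Theorem~\ref{thm:classes}).

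\subsection{Related Work}

Kempe, Kleinberg and Tardos~\cite{KKT} introduced the triggering model and related it to models with random thresholds. After~\cite{ZCSWZ}, Feng et al.~\cite{Feng} gave faster algorithms for SM-PCG with costs, again by way of the expected coverage problem.

The closest general variance bound that we know is due to Sadeh, Cohen and Kaplan~\cite{SCK}. It is the product of the number of diffusion steps, the mean, and the largest influence of a single node. Spaeh et al.~\cite{SHEN} prove concentration for step-limited independent cascades. Our parameter measures only what the seed set has left inactive. It can therefore be logarithmic even when single nodes have influence $\Theta(n)$.

Central limit theorems for outbreaks and giant components are known for random graph models; see~\cite{Ball,BR,Janson,AEKP} and their references. They rely on the structure of those models. We know of no earlier normal approximation for cascades on an arbitrary directed network.

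Our proof borrows several ideas. Backward searches were brought to influence maximization by Borgs et al.~\cite{BBCL}. Their overlap bound is an adaptive form of the read-$k$ condition of Gavinsky et al.~\cite{GLSS}; sums of decision trees were studied by Beck, Impagliazzo and Lovett~\cite{BIL}. Bounding a derivative by a martingale along an exploration appears in percolation~\cite{AKN,Hut} and in the study of decision trees~\cite{OS,SS}. Martingale embeddings were used for variance bounds by Eldan and Gross~\cite{EG}, and for normal approximation by Eldan, Mikulincer and Zhai~\cite{EMZ}. Our smoothing argument follows Bolthausen~\cite{Bol}. The main new step is Lemma~\ref{lem:grad}, together with Lemma~\ref{lem:threshold}, on which it rests.

Section~\ref{sec:model} gives the model and the main theorem, and Section~\ref{sec:tools} collects tools. Section~\ref{sec:dist} proves the main theorem. Section~\ref{sec:algo} treats SM-PCG, Section~\ref{sec:classes} bounds $b$ on specific networks, and Section~\ref{sec:future} lists open questions.

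\section{Model and Problem}\label{sec:model}

Let $G=(V,E)$ be a directed graph with $n\ge3$ nodes, and let $U\subseteq V$ be a set of $m\ge1$ targets. We write $\ell=\ln n$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

In a \emph{triggering model}~\cite{KKT}, each node $v$ independently draws a set $\omega_v$ of its in-neighbors from an arbitrary distribution. An edge $(u,v)$ is \emph{live} if $u\in\omega_v$, and we put $p_{u,v}=\Pr(u\in\omega_v)$. A seed set $S$ activates all nodes reachable from it along live edges. In the independent cascade (IC) model the edges are live independently. In the linear threshold (LT) model each $\omega_v$ has at most one element. We call $v$ a \emph{random node} if $\omega_v$ is not almost surely constant.

The \emph{coverage} $\Inf(S)$ is the number of active targets. Its mean and standard deviation are $\mu(S)$ and $\sigma(S)$. All seed sets are evaluated on the same realization $\omega$, and for each $\omega$ the function $\Inf$ is monotone and submodular. For $P\in(0,1)$ let
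\[
g_P(S)=\max\{y:\Pr(\Inf(S)\ge y)\ge P\}.
\]

\begin{definition}[SM-PCG~\cite{ZCSWZ}]
Given an integer $0<\eta<m$ and $P\in(0,1)$, find a set $S^*$ of minimum size with $g_P(S^*)\ge\eta$.
\end{definition}

\begin{definition}[Hindsight gain]
Let $M(S)$ be the maximum of $\Inf(S\cup\{v\})-\Inf(S)$ over the random nodes $v$, or $0$ if there are none. The \emph{hindsight gain} $b(S)$ is the least integer $b\ge1$ with $\Pr(M(S)>b)\le n^{-14}$.
\end{definition}

By submodularity, $b(S')\le b(S)\le n$ whenever $S\subseteq S'$. In a one-way bipartite graph the random nodes have no outgoing edges, so $b(S)=1$ for all $S$.

\begin{theorem}\label{thm:main}
Consider any triggering model on any directed graph, and any seed set $S$. Write $b=b(S)$, $\mu=\mu(S)$ and $\sigma=\sigma(S)$.
\begin{enumerate}
\item[(i)] For every $S'\supseteq S$,
\[
\Var\big(\Inf(S')-\Inf(S)\big)\le Cb\ell^2(\mu(S')-\mu)+C.
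\]
In particular, $\sigma^2\le Cb\ell^2(m-\mu)+C$.
\item[(ii)] For every $y\ge1$,
\[
\Pr(|\Inf(S)-\mu|\ge y)\le2\exp\Big(-c\min\Big\{\frac{y^2}{\sigma^2+1},\frac{y}{b\ell^2}\Big\}\Big)+\frac{C}{n^2}.
\]
\item[(iii)] If $\sigma>0$, then
\[
\sup_{y\in\mathbb R}\Big|\Pr(\Inf(S)\ge y)-\Phi\Big(\frac{\mu-y}{\sigma}\Big)\Big|\le\frac{Cb\ell^{7/2}}{\sigma}.
\]
\end{enumerate}
\end{theorem}

Two examples explain the form of (iii). Take a tree in which one seed points to $k$ relays, and each relay activates $b-1$ private followers with probability $1$. Let $U=V$. This is both an IC and an LT instance.

If each relay is activated with probability $1/2$, the coverage is $1+b\cdot\mathrm{Bin}(k,1/2)$. It has an atom of mass $\Omega(1/\sqrt k)=\Omega(b/\sigma)$, so (iii) is tight up to the factor $\ell^{7/2}$.

Now let $b=k$, and activate each relay with probability $1-1/k$. Every expected marginal gain is at most $1$, while $\sigma\sim k$. However, the number of inactive relays tends to a Poisson variable of mean $1$. So expected marginal gains cannot replace $b$.

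\section{Useful Results and Tools}\label{sec:tools}

Let $\Omega_v$ be the support of $\omega_v$. A point $x=(x_v)_{v\in V}$, where $x_v$ is a distribution on $\Omega_v$, defines a triggering model. We write $\E_x$, $\Pr_x$ and $\Var_x$ for that model, and $x^0$ for the given one. For a function $H$ of $\omega$, put
\[
\bar H(x)=\E_xH=\sum_\omega H(\omega)\prod_vx_v(\omega_v).
\]
The partial derivative of this polynomial in $x_v(a)$ is $\partial_{v,a}\bar H=\E_x[H\mid\omega_v=a]$. Here conditioning means setting the coordinate to $a$, so it is defined even when $x_v(a)=0$. For smooth functions of $x$ define
\begin{align*}
\Gamma(f,g)&=\sum_v\Cov_{a\sim x_v}(\partial_{v,a}f,\partial_{v,a}g),\qquad \Gamma(f)=\Gamma(f,f),\\
\cL f&=\frac12\sum_v\sum_{a,a'\in\Omega_v}x_v(a)\big(\one[a=a']-x_v(a')\big)\,\partial_{v,a}\partial_{v,a'}f.
\end{align*}

\begin{fact}[Bessel and Efron--Stein inequalities~\cite{BLM}]\label{fact:es}
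Let $H$ be a bounded function of independent variables $\omega_v$, and let $H^{(v)}$ be its value after resampling $\omega_v$. Then
\[
\sum_v\Var(\E[H\mid\omega_v])\le\Var H\le\frac12\sum_v\E(H-H^{(v)})^2.
\]
In particular, $\Gamma(\bar H)(x)\le\Var_xH$.
\end{fact}

\begin{fact}[Wright--Fisher diffusion~{\cite[Chapters 8 and 10]{EK}}]\label{fact:wf}
From each point $x$ there is a continuous process $X_t$ in the product of simplices such that $f(t,X_t)-\int_0^t(\partial_t+\cL)f(t',X_{t'})\,dt'$ is a martingale for every smooth $f$. It consists of an independent neutral Wright--Fisher diffusion for each node.
\end{fact}

Since $\bar H$ is linear in each block $x_v$, we have
\begin{equation}\label{eq:gen}
\cL\bar H=0,\qquad \cL\big(\overline{H^2}-\bar H^2\big)=-\Gamma(\bar H).
\end{equation}
Hence $\bar H(X_t)$ is a martingale. Equivalently, a realization drawn from the random model $X_t$ has law $x$.

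Fix the time horizon $\tau=14\ell$. The probability that resampling changes $\omega_v$ is $f=1-\sum_ax_v(a)^2$. It satisfies $\cL f=-f$, so $\E f(X_\tau)\le n^{-14}$. If the range of $H$ lies in an interval of length $w$, then \eqref{eq:gen} and Fact~\ref{fact:es} give
\begin{equation}\label{eq:decomp}
\Var_xH=\int_0^\tau\E\,\Gamma(\bar H)(X_t)\,dt+\E\Var_{X_\tau}H,
\qquad \E\Var_{X_\tau}H\le w^2n^{-13}.
\end{equation}

\subsection{Backward Searches}

Until the end of Section~\ref{sec:dist}, fix $S$ and its hindsight gain $b$ in the model $x^0$. Put
\[
\rho(x)=\Pr\nolimits_x(M(S)>b)+n^{-14}.
\]
Then $\rho(X_t)$ is a positive martingale, and $\rho(x^0)\le2n^{-14}$.

The \emph{search} from a target $i$ begins with only $i$ discovered. While some discovered node is unread, it takes the first such node in a fixed order, reads its triggering set, and discovers the members of that set. The set $R_i$ of nodes read consists of all nodes with a live path to $i$. Define
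\[
Y_i=\one[R_i\cap S=\emptyset],\qquad F=\sum_{i\in U}Y_i=m-\Inf(S).
\]
The number of inactive targets whose search reads $v$ is
\begin{equation}\label{eq:load}
K_v=\sum_{i\in U}Y_i\one[v\in R_i]=\Inf(S\cup\{v\})-\Inf(S).
\end{equation}

A \emph{direction} at $x$ is a family of functions $\xi_v=\xi_v(\omega_v)$ with $\E_x\xi_v=0$. Note that $\xi_v=0$ unless $v$ is a random node. Write $\|\xi\|^2=\sum_v\E_x\xi_v^2$ and $L(R)=\sum_{v\in R}\xi_v$. Suppose that an adaptive procedure reads the coordinates in $R$ and thereby determines $H$. Given what it has read, the other coordinates keep their original laws. Therefore
\begin{equation}\label{eq:local}
\E_x[H\,L(V)]=\E_x[H\,L(R)].
\end{equation}

\begin{lemma}\label{lem:energy}
For every $x$ and every direction at $x$ with $|\xi_v|\le\alpha$ for all $v$,
\[
\E_x\sum_iY_iL(R_i)^2\le Cb\ell\|\xi\|^2+Cn^3\alpha^2\rho(x).
\]
\end{lemma}
\begin{proof}
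We use the standard mixture argument for self-normalized martingales~\cite{PKL,BT}. Assume $\alpha>0$. Let $Q(R)=\sum_{v\in R}(\xi_v^2+\E_x\xi_v^2)$ and $\delta=\alpha^2n^{-14}$. For real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. Hence, for every real $\theta$,
\[
\E_x\exp\big(\theta\xi_v-\tfrac12\theta^2(\xi_v^2+\E_x\xi_v^2)\big)\le1.
\]
Applying this at each step of the search gives $\E_x\exp(\theta L(R_i)-\theta^2Q(R_i)/2)\le1$. Average over a centered Gaussian $\theta$ of variance $1/\delta$. Since $Q(R_i)\le2n\alpha^2$, we get
\[
\E_x\exp\Big(\frac{L(R_i)^2}{2(Q(R_i)+\delta)}\Big)\le\sqrt{1+2n^{15}}\le n^8.
\]
By Markov's inequality and a union bound, with probability at least $1-\rho(x)$ we have both $M(S)\le b$ and $L(R_i)^2\le46\ell(Q(R_i)+\delta)$ for all $i$. On this event, \eqref{eq:load} gives
\[
\sum_iY_iL(R_i)^2\le46\ell\,(b\,Q(V)+n\delta).
\]
Off this event the sum is at most $n^3\alpha^2$. Take expectations and use $\E_xQ(V)=2\|\xi\|^2$.
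\qed
\end{proof}

\subsection{A Lower Bound on the Variance}

For $v\notin S$, let $A_v$ be the set activated by $S$ when $v$ is barred from becoming active. Let $A_v^+$ be the set activated by $S\cup\{v\}$. Neither set depends on $\omega_v$. Define
\[
W_v=|U\cap(A_v^+\setminus A_v)|,\qquad J_v=\one[\omega_v\cap A_v=\emptyset],\qquad
q_v=\Pr\nolimits_x\big(J_v=1\mid(\omega_u)_{u\ne v}\big).
\]
The set activated by $S$ is $A_v$ if $J_v=1$, and $A_v^+$ otherwise. Thus
\begin{equation}\label{eq:WJ}
K_v=W_vJ_v.
\end{equation}

Replacing one triggering set of $v$ by another may raise the coverage in some realizations and lower it in others. These changes can cancel in $\Gamma(\bar F)$. The next lemma shows that the variance controls them even without cancellation.

\begin{lemma}\label{lem:threshold}
For every $x$, the numbers $I_v=\E_x\big[W_v\sqrt{q_v(1-q_v)}\big]$ satisfy
\[
\sum_{v\notin S}I_v^2\le C\ell\,\Var_xF+1.
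\]
\end{lemma}
\begin{proof}
Let $f_u(A)=\Pr_x(\omega_u\cap A\ne\emptyset)$. In the \emph{threshold process}, each node $u$ has an independent uniform threshold $\theta_u\in(0,1]$. It becomes active once the active set $A$ satisfies $f_u(A)\ge\theta_u$. The final set is the least superset of $S$ closed under this rule, so the order of the tests does not matter.

Suppose that an inactive node $u$ was last tested against $A'$ (initially $\emptyset$) and is now tested against $A\supseteq A'$. Given the history, it is activated with probability $(f_u(A)-f_u(A'))/(1-f_u(A'))$, both in the threshold process and in the triggering model. Hence the two have the same law under any common schedule of tests, as in~\cite{KKT}. In particular, the number $\tilde F$ of inactive targets in the threshold process has the law of $F$.

Fix $v\notin S$ and use the following schedule. Run to completion with $v$ barred, then activate $v$ and run to completion again. In the threshold process this produces a pair with the same law as $(A_v,A_v^+)$ and independent of $\theta_v$. We keep the notation $A_v$, $A_v^+$, $W_v$ and $q_v=1-f_v(A_v)$ for it. The unmodified process ends in $A_v$ if $\theta_v>f_v(A_v)$, and in $A_v^+$ otherwise. So
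\[
\tilde F=m-|U\cap A_v^+|+W_v\one[1-\theta_v<q_v].
\]
If $(W,q)$ and $(W',q')$ are independent copies of $(W_v,q_v)$, it follows that
\begin{equation}\label{eq:kernel}
\nu_v:=\Var(\E[\tilde F\mid\theta_v])=\E\big[WW'(\min\{q,q'\}-qq')\big].
\end{equation}
The integrand is nonnegative. For $q,q'\in(0,1)$ and $o(q)=\ln(q/(1-q))$,
\[
\min\{q,q'\}-qq'=\sqrt{q(1-q)}\sqrt{q'(1-q')}\;e^{-|o(q)-o(q')|/2}.
\]
Partition $[-4\ell,4\ell]$ into $O(\ell)$ intervals of length at most $1$. Let $I_{v,j}$ be the contribution to $I_v$ from the event that $o(q_v)$ lies in the $j$th interval. Keeping only pairs in a common interval in \eqref{eq:kernel} gives $\sum_jI_{v,j}^2\le\sqrt e\,\nu_v$.

Outside these intervals $q_v(1-q_v)\le n^{-4}$, so $I_v\le\sum_jI_{v,j}+1/n$. By Cauchy--Schwarz, $I_v^2\le C\ell\nu_v+2/n^2$. Finally, Fact~\ref{fact:es} gives $\sum_v\nu_v\le\Var\tilde F=\Var_xF$.
\qed
\end{proof}

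\section{Influence Coverage Distribution}\label{sec:dist}

\subsection{The Variance}

We bound the variance of a more general sum, which we will need twice.

\begin{lemma}\label{lem:var}
For each target $i$, let $h_i$ be determined by the search from $i$, with $|h_i|\le\beta$. Put $N=\sum_iY_ih_i$ and $N_2=\sum_iY_ih_i^2$. For every $x$,
\[
\Var_xN\le Cb\ell^2\,\E_xN_2+Cn^6\beta^2\rho(x).
\]
\end{lemma}
\begin{proof}
At any point $x'$, take the direction $\xi_v=\E_{x'}[N\mid\omega_v]-\E_{x'}N$. Then $|\xi_v|\le2n\beta$ and $\|\xi\|^2=\Gamma(\bar N)(x')$. By \eqref{eq:local}, for every $a>0$,
\[
\|\xi\|^2=\E_{x'}[N\,L(V)]=\E_{x'}\sum_iY_ih_iL(R_i)
\le\frac a2\,\E_{x'}N_2+\frac1{2a}\,\E_{x'}\sum_iY_iL(R_i)^2.
\]
Apply Lemma~\ref{lem:energy}, and take $a=Cb\ell\ge1$ with the constant of that lemma. Moving $\|\xi\|^2/2$ to the left gives
\[
\Gamma(\bar N)(x')\le Cb\ell\,\E_{x'}N_2+Cn^5\beta^2\rho(x').
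\]
Both terms on the right are martingales along the diffusion started at $x$. The lemma now follows from \eqref{eq:decomp}.
\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}(i).}
Take $x=x^0$ and $h_i=\one[R_i\cap S'\ne\emptyset]$. Then $N=N_2=\Inf(S')-\Inf(S)$. The bound on $\sigma^2$ is the case $S'=V$.
\qed

\subsection{Sensitivity of the Variance}

Write $\phi(x)=\E_xF$, $\psi(x)=\Var_xF$ and $r(x)=n^{12}\rho(x)$. By Fact~\ref{fact:es} and \eqref{eq:gen},
\begin{equation}\label{eq:basic}
\Gamma(\phi)\le\psi,\qquad\cL\phi=0,\qquad\cL\psi=-\Gamma(\phi).
\end{equation}
The next lemma says that, wherever $r$ is small, the standard deviation changes at a rate of at most about $b$, however large it is.

\begin{lemma}\label{lem:grad}
There is an absolute constant $C_0\ge1$ such that, with $B=C_0b\ell^{3/2}$, at every point $x$,
\[
\Gamma(\psi)\le B^2(\psi+1+r).
\]
\end{lemma}
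\begin{proof}
All expectations are taken at $x$. Since $\partial_{v,a}\psi=\E[(F-\phi)^2\mid\omega_v=a]-\phi^2$, the direction
\[
\xi_v=\E[(F-\phi)^2\mid\omega_v]-\psi
\]
satisfies $|\xi_v|\le n^2$ and $\Gamma(\psi)=\|\xi\|^2=\E[(F-\phi)^2L(V)]$.

Put $N=\sum_iY_iL(R_i)$. By \eqref{eq:local}, $\E[F\,L(V)]=\E N$. The searches from $i$ and $j$, run one after the other, read $R_i\cup R_j$ and determine $Y_iY_j$. So \eqref{eq:local} and \eqref{eq:load} give
\[
\E[F^2L(V)]=\E\sum_{i,j}Y_iY_j\big(L(R_i)+L(R_j)-L(R_i\cap R_j)\big)
=2\E[FN]-\sum_v\E[\xi_vK_v^2].
\]
Since $\E L(V)=0$, we obtain the identity
\begin{equation}\label{eq:identity}
\|\xi\|^2=2\Cov(F,N)-\sum_v\E[\xi_vK_v^2].
\end{equation}

For the first term, apply Lemma~\ref{lem:var} to the fixed functions $h_i=L(R_i)$, with $\beta=n^3$. Bounding $\E N_2$ by Lemma~\ref{lem:energy} and using $b\le n$, we get
\[
\Var N\le Cb\ell^2\big(b\ell\|\xi\|^2+n^7\rho\big)+Cn^{12}\rho\le Cb^2\ell^3\|\xi\|^2+Cr.
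\]
Therefore
\begin{equation}\label{eq:first}
2|\Cov(F,N)|\le2\sqrt{\psi\Var N}\le Cb\ell^{3/2}\sqrt\psi\,\|\xi\|+\psi+Cr.
\end{equation}

Only random nodes $v\notin S$ contribute to the second term. For such a node, condition on all coordinates except $\omega_v$. This fixes $W_v$, and the conditional expectation of $\xi_vJ_v$ is at most $\sqrt{\E\xi_v^2}\sqrt{q_v(1-q_v)}$ in absolute value. By \eqref{eq:WJ},
\[
\big|\E\big[\xi_vK_v^2\one[W_v\le b]\big]\big|\le b\sqrt{\E\xi_v^2}\;I_v.
\]
If $W_v>b$ and $K_v\ne0$, then $M(S)>b$. So the rest of $\E[\xi_vK_v^2]$ is at most $n^4\rho$ in absolute value. Summing over $v$, and using Cauchy--Schwarz and Lemma~\ref{lem:threshold},
\begin{equation}\label{eq:second}
\Big|\sum_v\E[\xi_vK_v^2]\Big|\le b\sqrt{C\ell\psi+1}\,\|\xi\|+r.
\end{equation}
Together, \eqref{eq:identity}--\eqref{eq:second} give $\|\xi\|^2\le Cb\ell^{3/2}\sqrt{\psi+1}\,\|\xi\|+\psi+Cr$. Solving this quadratic inequality proves the lemma.
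\qed
\end{proof}

\subsection{Tails and Normal Approximation}

From now on the diffusion starts at $x^0$, so $\psi(X_0)=\sigma^2$. Write $\phi_0=\phi(x^0)=m-\mu$. The martingale property of $r$ and \eqref{eq:decomp} give
\begin{equation}\label{eq:small}
\E\,r(X_t)\le2n^{-2},\qquad\E\,\psi(X_\tau)\le n^{-11}.
\end{equation}

\noindent\emph{Proof of Theorem~\ref{thm:main}(ii).}
Let $|\theta|\le1/(2B\sqrt\tau)$ and $a_t=2-t/\tau$. For $0\le t\le\tau$ put
\[
f(t,x)=\exp\big(\theta(\phi(x)-\phi_0)+a_t\theta^2(\psi(x)+2)\big).
\]
Wherever $r\le1$, \eqref{eq:basic} and Lemma~\ref{lem:grad} give
\begin{align*}
\frac{(\partial_t+\cL)f}{f}
&=-\frac{\theta^2(\psi+2)}\tau-a_t\theta^2\Gamma(\phi)+\frac12\Gamma(\theta\phi+a_t\theta^2\psi)\\
&\le-\frac{\theta^2(\psi+2)}\tau+(1-a_t)\theta^2\Gamma(\phi)+4\theta^4B^2(\psi+2)\le0.
\end{align*}
Let $\mathcal E$ be the event that $r(X_t)<1$ for all $t\le\tau$. By the maximal inequality, $\Pr(\mathcal E)\ge1-2n^{-2}$. Stopping when $r$ reaches $1$ yields
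\[
\E\big[e^{\theta(\phi(X_\tau)-\phi_0)}\one_{\mathcal E}\big]\le e^{2\theta^2(\sigma^2+2)}.
\]
Apply Markov's inequality with $|\theta|=\min\{y/(8(\sigma^2+2)),\,1/(2B\sqrt\tau)\}$. The probability that $\mathcal E$ holds and $|\phi(X_\tau)-\phi_0|\ge y/2$ is then at most $2e^{-|\theta|y/4}$.

Finally, draw $\omega$ from the model $X_\tau$, so that it has law $x^0$. By Chebyshev's inequality and \eqref{eq:small}, $\Pr(|F-\phi(X_\tau)|\ge y/2)\le4n^{-11}$. Since $B\sqrt\tau=O(b\ell^2)$, the claim follows.
\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}(iii).}
Put
\[
D(y)=\Pr(F\le y)-\Phi((y-\phi_0)/\sigma),\qquad d=\sup_y|D(y)|.
\]
We must show that $d\le Cb\ell^{7/2}/\sigma$. Let $Z$ be an independent standard Gaussian, and let $\varepsilon\ge B$ be a parameter to be chosen.

\smallskip
\noindent\emph{Step 1: smoothing.}
Let $d_\varepsilon=\sup_y|\E D(y-\varepsilon Z)|$ and $\pi_0=\Pr(|Z|\le2)>0.95$. For $h\ge0$ we have $D(y+h)\ge D(y)-h/\sigma$. Hence
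\begin{align*}
\E D(y+2\varepsilon-\varepsilon Z)&\ge\pi_0\big(D(y)-4\varepsilon/\sigma\big)-(1-\pi_0)d,\\
\E D(y-2\varepsilon-\varepsilon Z)&\le\pi_0\big(D(y)+4\varepsilon/\sigma\big)+(1-\pi_0)d.
\end{align*}
Letting $|D(y)|$ approach $d$ gives
\begin{equation}\label{eq:smooth}
0.9\,d\le d_\varepsilon+4\varepsilon/\sigma.
\end{equation}

\noindent\emph{Step 2: interpolation.}
Fix $y$, and define three smooth functions of $x$:
\[
s=\sqrt{\psi+\varepsilon^2},\qquad z=\frac{y-\phi}{s},\qquad u=\Phi(z).
\]
The function $h(a)=\Phi((y-a)/\varepsilon)$ is $1$-Lipschitz, and $u(x)=\E h(\phi(x)+\sqrt{\psi(x)}\,Z)$. It follows that $|u(x)-\E_xh(F)|\le2\sqrt{\psi(x)}$. Also $\E D(y-\varepsilon Z)=\E_{x^0}h(F)-u(x^0)$. By Fact~\ref{fact:wf} and \eqref{eq:small},
\begin{equation}\label{eq:interp}
|\E D(y-\varepsilon Z)|\le|\E u(X_\tau)-u(x^0)|+\frac2n\le\int_0^\tau\E|\cL u(X_t)|\,dt+\frac2n.
\end{equation}
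As a function of $(\phi,\psi)$, $u$ satisfies the heat equation $u_\psi=\frac12u_{\phi\phi}$. By the chain rule and \eqref{eq:basic}, the two terms involving $\Gamma(\phi)$ cancel, and
\[
\cL u=u_{\phi\psi}\Gamma(\phi,\psi)+\tfrac12u_{\psi\psi}\Gamma(\psi)
=-\frac{\Phi'''(z)}{2s^3}\,\Gamma(\phi,\psi)+\frac{\Phi''''(z)}{8s^4}\,\Gamma(\psi).
\]
Both derivatives of $\Phi$ are at most $Ce^{-|z|}$ in absolute value. We have $\Gamma(\phi)\le s^2$, and Lemma~\ref{lem:grad} gives $\Gamma(\psi)\le B^2(s^2+r)$. Using $\Gamma(\phi,\psi)^2\le\Gamma(\phi)\Gamma(\psi)$ and $s\ge B\ge1$, we get
\begin{equation}\label{eq:Lu}
|\cL u|\le CB\,\frac{e^{-|z|}}{s}+C(\sqrt r+r).
\end{equation}

\noindent\emph{Step 3: the main error term.}
For $w\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ and an integer $k\ge1$, let $\mathcal A_{w,k}$ be the event that $w\le s(X_t)<2w$ and $|z(X_t)|\le k$. On this event $|\phi-y|\le2kw$ and $\psi\le4w^2$. By Chebyshev's inequality, a realization drawn from $X_t$ then has $|F-y|\le6kw$ with probability at least $3/4$. That realization has law $x^0$, so the definition of $d$ gives
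\[
\Pr(\mathcal A_{w,k})\le\frac43\Pr(|F-y|\le6kw)\le\frac43\Big(2d+\frac{6kw}\sigma\Big).
\]
Since $\varepsilon\le s\le(n+1)\varepsilon$, only $O(\ell)$ values of $w$ occur. Summing over them,
\begin{equation}\label{eq:window}
\E\,\frac{e^{-|z(X_t)|}}{s(X_t)}\le\sum_w\frac1w\sum_{k\ge1}e^{1-k}\Pr(\mathcal A_{w,k})\le C\Big(\frac d\varepsilon+\frac\ell\sigma\Big).
\end{equation}

\noindent\emph{Step 4: conclusion.}
By \eqref{eq:small}, $\E(\sqrt r+r)(X_t)\le C/n\le C/\sigma$. Combining \eqref{eq:smooth}--\eqref{eq:window}, we find an absolute constant $C_1\ge1$ such that
\[
0.9\,d\le C_1B\tau\Big(\frac d\varepsilon+\frac\ell\sigma\Big)+\frac{4\varepsilon}\sigma.
\]
Choose $\varepsilon=2C_1B\tau$. Then $d\le CB\tau\ell/\sigma=O(b\ell^{7/2}/\sigma)$.
\qed

\section{Approximation Algorithm}\label{sec:algo}

In this section $P\in(0,1)$ is fixed, and constants may depend on it. Put $\zeta=1/(2\ell)$. We first compare the quantile $g_P$ with the submodular function $\mu$.

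\begin{theorem}\label{thm:quantile}
In any triggering model, let $S\subseteq S'$ and $\Delta=\mu(S')-\mu(S)$. Then
\begin{align}
\big|g_P(S)-\mu(S)+\Phi^{-1}(P)\,\sigma(S)\big|&\le Cb(S)\ell^{7/2},\label{eq:quant}\\
\big|g_P(S')-g_P(S)-\Delta\big|&\le\zeta\Delta+Cb(S)\ell^{7/2}.\label{eq:incr}
\end{align}
The constant is uniform for $P$ in a compact subset of $(0,1)$.
\end{theorem}
\begin{proof}
Write $g$, $\mu$, $\sigma$ and $b$ for the values at $S$, and let $P_0=\min\{P,1-P\}$. By definition,
\[
\Pr(\Inf(S)\ge g)\ge P>\Pr(\Inf(S)>g).
\]
Chebyshev's inequality gives $|g-\mu|\le\sigma/\sqrt{P_0}$. This proves \eqref{eq:quant} when $\sigma=O(b\ell^{7/2})$. So we may assume that the bound $d$ in Theorem~\ref{thm:main}(iii) is at most $P_0/2$. Both probabilities above are within $d$ of $\Phi((\mu-g)/\sigma)$, and hence so is $P$. Since $\Phi^{-1}$ is Lipschitz on $[P_0/2,1-P_0/2]$, \eqref{eq:quant} follows.

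By the triangle inequality and Theorem~\ref{thm:main}(i),
\[
|\Phi^{-1}(P)|\cdot|\sigma(S')-\sigma(S)|\le C\sqrt{b\ell^2\Delta+1}\le\zeta\Delta+Cb\ell^3.
\]
Applying \eqref{eq:quant} to $S$ and $S'$, with $b(S')\le b$, gives \eqref{eq:incr}.
\qed
\end{proof}

The quantile and the mean may differ by order $\sigma$. By \eqref{eq:incr}, most of this difference cancels between nested seed sets, and this removes $\sigma$ from the analysis of the greedy algorithm.

Algorithm~\ref{alg:greedy} is the algorithm of Zhang et al.~\cite{ZCSWZ} with an arbitrary starting set. Its accuracy parameters are
\[
\delta=\frac{1-P}{4n},\qquad\kappa=\frac{(1-P)(m-\eta)}{2m}.
\]

\begin{algorithm}[ht]
\caption{Greedy completion of a seed set $S_0$}\label{alg:greedy}
\begin{algorithmic}[1]
\FOR{$j=0,1,2,\dots$}
\STATE estimate $\Pr(\Inf(S_j)\ge\eta)$ to within $\delta$
\STATE if the estimate is at least $P+\delta$, return $S_j$
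\STATE for each $v\notin S_j$, estimate $\mu(S_j\cup\{v\})-\mu(S_j)$ to within $\zeta\kappa/2$
\STATE form $S_{j+1}$ by adding a node with the largest estimate
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
Fix $P\in(0,1)$, and consider any triggering model that can be sampled in polynomial time. Algorithm~\ref{alg:greedy} runs in polynomial time. With probability at least $1-1/n$, it returns a set $S$ with $\Pr(\Inf(S)\ge\eta)\ge P$ and
\[
|S|\le|S_0|+(\ln m+O(1))\,|S^*|+O\Big(\frac m{m-\eta}\,b(S_0)\ln^{7/2}n\Big).
\]
\end{theorem}
\begin{proof}
By Hoeffding's inequality, polynomially many simulations make all estimates accurate with probability at least $1-1/n$. Assume that they are. Then the returned set is feasible.

Let $S_a$ be the last rejected set; if there is none, we are done. Write $k=|S^*|$, $\mu_j=\mu(S_j)$ and $\Lambda=b(S_0)\ell^{7/2}$. Let $\chi_j$ be the largest expected marginal gain at $S_j$.

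A rejected set has fewer than $\eta$ active targets with probability at least $(1-P)/2$. So some target is inactive with probability at least $\kappa$, and seeding it gains at least $\kappa$. Hence, for $j\le a$,
\begin{equation}\label{eq:gain}
\mu_{j+1}-\mu_j\ge\chi_j-\zeta\kappa\ge(1-\zeta)\chi_j\ge\kappa/2.
\end{equation}
Rejection also gives $g_{P+2\delta}(S_a)<\eta$. Since $\delta\,\sigma(S_a)\le1$, \eqref{eq:quant} implies $g_P(S_a)\le\eta+C\Lambda$.

For $j\le a$, submodularity gives $\mu(S_j\cup S^*)-\mu_j\le k\chi_j$. Two applications of \eqref{eq:incr} now yield
\begin{align*}
\eta&\le g_P(S_j\cup S^*)\le g_P(S_j)+(1+\zeta)k\chi_j+C\Lambda,\\
\eta+C\Lambda&\ge g_P(S_a)\ge g_P(S_j)+(1-\zeta)(\mu_a-\mu_j)-C\Lambda.
\end{align*}
Put $k'=k(1+\zeta)/(1-\zeta)^2$. By these inequalities and \eqref{eq:gain}, there is a constant $C_2$ such that $d_j=\mu_a-\mu_j-C_2\Lambda$ satisfies $d_j\le k'(d_j-d_{j+1})$ for $j<a$. Thus $d_j\le me^{-j/k'}$ for $j\le a$.

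Let $j_1=\lceil k'\ln m\rceil$. If $a>j_1$, then $\mu_a-\mu_{j_1}\le C_2\Lambda+1$. By \eqref{eq:gain}, in all cases
\[
a\le j_1+2(C_2\Lambda+1)/\kappa.
\]
Finally, $k'\ln m\le(\ln m+O(1))k$ and $|S|=|S_0|+a+1$.
\qed
\end{proof}

When the algorithm starts from the empty set, any set reached during the run can play the role of $S_0$ in this bound. The theorem improves on the guarantee of~\cite{ZCSWZ} when a short prefix has hindsight gain well below the standard deviations used there. It need not improve on it otherwise.

\section{Results on Subcritical and Expanding Graphs}\label{sec:classes}

We now give two classes of directed networks with logarithmic hindsight gain. In the first, cascades from a node with an incoming edge are small, while nodes without incoming edges may have any influence. In the second, a few seeds activate most of the network. For $A\subseteq V$ put
\[
\mathrm{in}(A)=\sum_{u\notin A,\,v\in A}p_{u,v},\qquad\mathrm{out}(A)=\sum_{u\in A,\,v\notin A}p_{u,v}.
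\]

\begin{theorem}\label{thm:classes}
\begin{enumerate}
\item[(a)] Fix $\lambda\in(0,1)$. In a triggering model, suppose that $\sum_wp_{v,w}\le\lambda$ for every node $v$ with an incoming edge. Then $b(S)=O(\log n)$ for every $S$.
\item[(b)] Let $\gamma\ge1$ and $h\ge2\ln(4\gamma+4)+2$. In the IC model, suppose that every set $A$ with $|A|\le n/2$ satisfies
\[
\min\{\mathrm{in}(A),\mathrm{out}(A)\}\ge h|A|,\qquad\mathrm{out}(A)\le\gamma\,\mathrm{in}(A).
\]
Then $b(S)\le\lceil16\ln n\rceil$ for every $S$ with $|S|\ge16\ln n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $z=e^{\lambda-1}/\lambda>1$, and let $v$ have an incoming edge. A \emph{marked tree} is an out-tree in $G$ rooted at $v$, with a nonempty set of marked nodes that includes all leaves. Its weight is $(z-1)^{\#\mathrm{marks}}$ times the product of its edge probabilities. This product is the probability that the tree is live, because its edges have distinct heads.

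Let $t_j(v)$ be the total weight of marked trees of depth at most $j$, with $t_{-1}=0$. By induction on $j$,
\[
1+t_j(v)\le z\prod_w\big(1+p_{v,w}t_{j-1}(w)\big)\le z\,e^{\lambda(1/\lambda-1)}=1/\lambda.
\]
Let $D_v$ be the number of nodes reachable from $v$. Every nonempty set of such nodes is the set of marks of a live marked tree. Expanding $(1+(z-1))^{D_v}$ therefore gives $\E z^{D_v}\le1/\lambda$. The gain of $v$ is at most $D_v$, so Markov's inequality and a union bound finish the proof.

(b) Write $\Pr^\theta$ for the IC model with probabilities $\theta p_{u,v}$. It is obtained by keeping each live edge independently with probability $\theta$.

The active set equals $A$ exactly when live edges inside $A$ reach all of $A$ from $S$, and no live edge leaves $A$. The first event is witnessed by a forest with at most $|A|$ edges. Using $1-p\le(1-p/2)e^{-p/2}$, for $|A|\le n/2$ we get
\[
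\Pr(\text{active set}=A)\le2^{|A|}e^{-\mathrm{out}(A)/2}\,{\Pr}^{1/2}(\text{active set}=A)
\le e^{-|A|}\,{\Pr}^{1/2}(\text{active set}=A).
\]
Sum over such $A\supseteq S$. More than $n/2$ nodes are active, except with probability $e^{-|S|}\le n^{-16}$.

For an inactive node $v$, let $A$ be its weakly connected component in the live graph on the inactive nodes. Every node gained by seeding $v$ lies in $A$, and no live edge enters $A$. Now fix $A\ni v$ with $|A|\le n/2$, and let $\pi(A)$ be the probability that the live edges inside $A$ connect it weakly. The probability that $A$ is this component is at most $\pi(A)e^{-\mathrm{in}(A)}$.

Take $\theta=1/(4\gamma+4)$. Under $\Pr^\theta$, the probability that $A$ is the weak component of $v$ in the whole live graph is at least
\[
\theta^{|A|}\pi(A)\,e^{-2\theta(\mathrm{in}(A)+\mathrm{out}(A))}\ge\theta^{|A|}\pi(A)\,e^{-\mathrm{in}(A)/2}\ge e^{|A|}\pi(A)\,e^{-\mathrm{in}(A)}.
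\]
These probabilities sum to at most $1$ over $A$. So $v$ lies in an inactive component of size between $16\ell$ and $n/2$ with probability at most $n^{-16}$. Altogether, $\Pr(M(S)>16\ell)\le(n+1)n^{-16}\le n^{-14}$.
\qed
\end{proof}

Part (b) places no upper bound on the degrees. For example, let $p_{u,v}=w_u^+w_v^-/w\le1$, where $\sum_vw_v^+=\sum_vw_v^-=w$. Suppose that all weights are at least $w_0$, and that $w_v^+/w_v^-\in[1/a,a]$ for all $v$. The two cut conditions then hold with $\gamma=a^2$ and $h=w_0/(2a)$. So power-law weights are allowed, provided that $w_0$ is large enough in terms of $a$.

\begin{corollary}
Fix $P\in(0,1)$ and $\epsilon>0$, and let $\eta\le(1-\epsilon)m$. Start Algorithm~\ref{alg:greedy} from the empty set in class (a), or from any $\min\{n,\lceil16\ln n\rceil\}$ nodes in class (b). With probability at least $1-1/n$, it returns a feasible set of size at most
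\[
(\ln m+O(1))\,|S^*|+O(\log^{9/2}n).
\]
\end{corollary}

For the seed sets in Theorem~\ref{thm:classes}, Theorem~\ref{thm:main}(i) gives $\sigma=O(\sqrt m\log^{3/2}n)$. Up to logarithms, this is the concentration that Zhang et al.\ asked for.

There is also a simple lower bound. Let $\pi_i$ be the activation probability of target $i$. In the threshold process of Lemma~\ref{lem:threshold}, activations are decreasing functions of independent thresholds. Harris's inequality~\cite{BLM} therefore gives $\sigma^2\ge\sum_i\pi_i(1-\pi_i)$. If $\Omega(n)$ of the $\pi_i$ are bounded away from $0$ and $1$, the error of the normal approximation for these seed sets is $O(\log^{9/2}n/\sqrt n)$.

\section{Future Work}\label{sec:future}

We do not know which power of $\log n$, if any, is needed in Theorem~\ref{thm:main}(iii). Our proof also requires the gain bound to fail only with polynomially small probability. If it fails with probability $o(1)$, rare events can dominate the variance, but the coverage might still be close to a Gaussian with other parameters. Finally, submodular threshold models need not have a triggering representation. Treating them would require a replacement for the backward searches.

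\begin{thebibliography}{99}

\bibitem{AKN} M.~Aizenman, H.~Kesten, and C.~M.~Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. \emph{Comm. Math. Phys.}, 111, 1987.

\bibitem{AEKP} M.~Anastos, J.~Erde, M.~Kang, and V.~Pfenninger. A short proof of a central limit theorem for the order of the giant component and $k$-core. arXiv:2506.11651, 2025.

\bibitem{Ball} F.~Ball. Central limit theorems for SIR epidemics and percolation on configuration model random graphs. \emph{Ann. Appl. Probab.}, 31:2091--2142, 2021.

\bibitem{BR} A.~D.~Barbour and A.~R\"ollin. Central limit theorems in the configuration model. arXiv:1710.02644, 2017.

\bibitem{BIL} C.~Beck, R.~Impagliazzo, and S.~Lovett. Large deviation bounds for decision trees and sampling lower bounds for $\mathrm{AC}^0$-circuits. In \emph{FOCS}, 2012.

\bibitem{BT} B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 18, 2008.

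\bibitem{Bol} E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.}, 10, 1982.

\bibitem{BBCL} C.~Borgs, M.~Brautbar, J.~Chayes, and B.~Lucier. Maximizing social influence in nearly optimal time. In \emph{SODA}, 2014.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{PKL} V.~H.~de la Pe\~na, M.~J.~Klass, and T.~L.~Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 32, 2004.

\bibitem{EG} R.~Eldan and R.~Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. In \emph{STOC}, 2020.

\bibitem{EMZ} R.~Eldan, D.~Mikulincer, and A.~Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48, 2020.

\bibitem{EK} S.~N.~Ethier and T.~G.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

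\bibitem{Feng} C.~Feng, X.~Chen, Q.~Guo, F.~Zhang, and S.~Wang. Efficient approximation algorithms for minimum cost seed selection with probabilistic coverage guarantee. \emph{Proc. ACM Manag. Data}, 2024. doi:10.1145/3677133.

\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan. A tail bound for read-$k$ families of functions. arXiv:1205.1478, 2012.

\bibitem{Hut} T.~Hutchcroft. Locality of the critical probability for transitive graphs of exponential growth. \emph{Ann. Probab.}, 48, 2020.

\bibitem{Janson} S.~Janson. Asymptotic normality in random graphs with given vertex degrees. arXiv:1812.08063, 2018.

\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.

\bibitem{OS} R.~O'Donnell and R.~A.~Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.}, 37, 2007.

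\bibitem{SCK} G.~Sadeh, E.~Cohen, and H.~Kaplan. Sample complexity bounds for influence maximization. arXiv:1907.13301, 2019.

\bibitem{SS} O.~Schramm and J.~E.~Steif. Quantitative noise sensitivity and exceptional times for percolation. \emph{Ann. of Math.}, 171, 2010.

\bibitem{SHEN} F.~Spaeh, T.~Haris, A.~Ene, and H.~L.~Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

\bibitem{ZCSWZ} P.~Zhang, W.~Chen, X.~Sun, Y.~Wang, and J.~Zhang. Minimizing seed set selection with probabilistic coverage guarantee in a social network. In \emph{KDD}, 2014. arXiv:1402.5516.

\end{thebibliography}

\end{document}
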